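\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\ep{\varepsilon}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\one{{\bf 1}}
\def\pen{{\rm pen}}
\def\Gp{\mathbb{G}}
\def\Bc{\mathcal{B}}
\def\Fc{\mathcal{F}}
\def\ph{\widehat{p}}
\def\pih{\widehat{\pi}}
\def\phih{\widehat{\phi}}
\def\psih{\widehat{\psi}}
\def\muh{\widehat{\mu}}
\def\gh{\widehat{g}}
\def\uh{\widehat{u}}
\def\tauh{\widehat{\tau}}
\def\delh{\widehat{\delta}}
\def\pt{\widetilde{p}}

\title{\bf Efficient Estimation in Grouped Heterogeneous Mixture Models without Recovering the Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-1.5cm}
\begin{center}
{\large\bf Abstract}
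\end{center}
In a grouped heterogeneous mixture model, $m$ clusters share their latent distributions, and mixing proportions are constant within unknown groups of clusters. Asymptotic normality of the maximum likelihood estimator is known when the groups are well separated and their number is fixed and known. We remove both requirements. The estimators of the latent distributions and of the average mixing proportions attain the variance bound of the model with known groups, even if the groups are arbitrarily close or small and their number grows, is over-specified or is selected from the data. For clusters of size $n$, it suffices that $m\log n=o(n^2)$, or $m=o(n^2)$ when the true number of groups is bounded. We show that $m=o(n^2)$ is necessary in every regular two-component model whose likelihood ratio has a density. For separated groups we obtain the earlier theorem with a faster rate and a logarithmic growth condition, and we give a cross-fitted estimator that needs no relation between $m$ and $n$. The main tool is an elementary resampling inequality for maximizers of penalized sums.

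\bigskip\noindent
{\bf Key words}: Classification likelihood; Finite mixture; Group separation; Incidental parameters; Inference after model selection

\section{Introduction}\label{sec:intro}
Observations collected in schools, districts or hospitals often come from the same few subpopulations, present in different proportions in different clusters. \cite{Sugasawa} proposed to describe such data by the grouped heterogeneous mixture (GHM) model
\begin{equation}\label{GHM}
f_i(y|x)=\sum_{k=1}^L\pi_{g_ik}h_k(y|x;\phi),\qquad i=1,\ldots,m,
\end{equation}
and to estimate the labels $g_i\in\{1,\ldots,G\}$, the proportions $\pi_{gk}$ and the common parameter $\phi$ jointly by maximum likelihood. Let $n_1$ be the smallest cluster size and $N$ the total sample size. Theorem 1 of that paper states that the estimator of $(\pi,\phi)$ is asymptotically normal at rate $\sqrt N$, and that the cluster-wise proportions have average squared error $O_p(1/m)$. It assumes that $G$ is fixed and known, that the group proportions are fixed and distinct, and that $m$ and the largest cluster size are bounded by powers of $n_1$. The proof shows that almost no cluster is misclassified, so it does not apply once two groups are close or $G$ is too large.

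The same argument underlies the theory of grouped panel models \citep{HM2010,BM2015}, and several authors have relaxed it. \cite{DO2021} allow a vanishing fraction of misclassified units in a model for group means. \cite{Liu2020} prove consistency when $G$ is over-specified, and derive the limit distribution when $G$ is correct. Without separation, \cite{AO2025} give selective tests in linear panels, and \cite{BeM2024} prove normality of a cross-fitted slope estimator in a linear model. In nonlinear likelihood models, estimated labels cause a bias \citep{BW1978,Langevin2026}. For clusters of size $n$ and $d$-dimensional heterogeneity, \citet[Theorem 1]{BLM2022} expand a two-step grouped estimator with remainder $O_p(n^{-1}+G^{-2/d})$, which gives a centered normal limit when $m=o(n)$ and $G$ is large. We know of no limit distribution for the GHM estimator when a positive fraction of the clusters is misclassified or a true group is split.

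In this paper we show that the GHM estimator does not need to find the groups. Theorem \ref{thm:main} covers the maximum likelihood estimator with an arbitrary penalty on the grouping, including the information criterion and the structured grouping of \cite{Sugasawa}. It shows that $\phi$ and the average mixing proportions are estimated as efficiently as if the groups were known, with no separation, no bound on the number of groups and no bias correction, up to $m$ of order almost $n^2$. Theorem \ref{thm:sharp} shows that a bias appears at $m\asymp n^2$, even when $G=2$ is known. Theorem \ref{thm:sep} returns to separated groups and strengthens both conclusions of the earlier theorem. It also shows that the information criterion over-selects $G$ when $m/\log N\to\infty$, so that over-specification is the usual situation. Theorem \ref{thm:cf} removes the restriction on $m$ by cross-fitting.

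Two known consequences of the linearity of (\ref{GHM}) in the proportions are our starting point. The efficient score remains unbiased at a wrong value of the nuisance parameter \citep{Bickel1982,Lindsay1983}. Also, the $1/n$ bias of the estimator with one parameter per cluster vanishes, as can be read from the formula of \cite{HN2004}. That formula rests on a smooth expansion within each cluster. A grouped estimator has no such expansion, because it solves a combinatorial problem and one observation can rearrange the whole partition. We study instead the optimal value of a perturbed problem. Recovering a statistic from the derivative of a convex, concentrated optimal value is a familiar device in statistical mechanics. To bound the mean of this derivative we prove an inequality (Lemma \ref{lem:swap}) that combines the exchangeable pairs of \cite{Stein1986} with an antisymmetric perturbation of the kind used in non-reversible Monte Carlo methods \citep{Hwang1993}.

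Section \ref{sec:model} defines the model, the estimator and the target. Section \ref{sec:asymp} states the results, and Section \ref{sec:disc} discusses their limits. The regularity conditions and the proofs are in the Appendix.

\section{Grouped Heterogeneous Mixtures with Arbitrary Groups}\label{sec:model}

\subsection{The model}
We observe independent pairs $z_{ij}=(y_{ij},x_{ij})$, $j=1,\ldots,n_i$, $i=1,\ldots,m$, where $n_1\le\cdots\le n_m$ and $N=\sum_in_i$. The covariates have a common unknown distribution. Given $x_{ij}$, the response has density $f(z_{ij};p_i^0,\phi^0)$, where
$$
f(z;p,\phi)=\sum_{k=1}^Lp^{(k)}h_k(y|x;\phi),\qquad p=(p^{(1)},\ldots,p^{(L-1)})^\top,\quad p^{(L)}=1-\sum_{k<L}p^{(k)}.
$$
Here $L\ge2$ is known and $\phi$ ranges over a set $\Omega$. Fix $0<\ep<1/(2L)$, and let $\Pi$ be the set of $p$ for which all $L$ proportions are at least $\ep$. The true vectors $p_1^0,\ldots,p_m^0$ are arbitrary, except that their proportions are at least $2\ep$. A {\it true group} is a maximal set of clusters with the same $p_i^0$, and $G^0\in\{1,\ldots,m\}$ is the number of true groups.

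Limits are taken as $N\to\infty$ with $h_k$, $\phi^0$, $\ep$ and the covariate distribution fixed. The numbers $m$ and $n_i$, the vectors $p_i^0$ and the penalty below may vary freely with $N$. Our results are therefore uniform over configurations of the groups.

\subsection{Penalized maximum likelihood}
Let $\gamma=(g_1,\ldots,g_m)$ describe a partition of the clusters into $|\gamma|$ non-empty groups. Let $\pen(\gamma)\in[0,\infty]$ be a non-random function of the partition that is not identically infinite. The estimator $(\widehat\gamma,\pih,\phih)$ is any measurable maximizer of
\begin{equation}\label{PML}
Q(\gamma,\pi,\phi)-\pen(\gamma),\qquad Q(\gamma,\pi,\phi)=\sum_{i=1}^m\sum_{j=1}^{n_i}\log f(z_{ij};\pi_{g_i},\phi),
\end{equation}
over $\gamma$, $\pi_g\in\Pi$ and $\phi\in\Omega$. We write $\ph_i=\pih_{\gh_i}$. The procedures of \cite{Sugasawa} correspond to the following penalties.
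\begin{itemize}
\item[(P1)] Given $G$: $\pen(\gamma)=0$ if $|\gamma|\le G$, and $\infty$ otherwise.
\item[(P2)] Information criterion: $\pen(\gamma)=\frac12(L-1)|\gamma|\log N$ if $|\gamma|\le G_{\max}$, and $\infty$ otherwise.
\item[(P3)] Structured grouping: (P1) plus $\xi\sum_{i<i'}s_{ii'}\one(g_i\ne g_{i'})$, with $\xi\ge0$ and similarities $s_{ii'}\ge0$.
\end{itemize}
We call a penalty {\it monotone} if it is a non-decreasing function of $|\gamma|$, as (P1) and (P2) are. The penalty and the true configuration enter our bounds only through
$$
\Lambda=m+\min_{\gamma,\pi}\Big\{\sum_{i=1}^mn_i\|\pi_{g_i}-p_i^0\|^2+\pen(\gamma)\Big\}
$$
and a factor $\omega$. We set $\omega=\min\{G^0,\sqrt{\log 2n_1}\}$ for a monotone penalty, and $\omega=\sqrt{\log 2n_1}$ otherwise.

If $G\ge G^0$, then $\Lambda=m$ under (P1), and $\Lambda=O(m)$ under (P3) with $\xi\max_i\sum_{i'}s_{ii'}$ bounded. Under (P2) with $G_{\max}\ge G^0$, we have $\Lambda=m+O(G^0\log N)$.

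\subsection{The target and its variance bound}\label{sec:target}
The proportions of groups that cannot be told apart cannot be estimated separately, so we consider their averages. Let $\Bc_1,\ldots,\Bc_K$ be a non-random partition of the clusters into a fixed number of blocks, with $N_r=\sum_{i\in\Bc_r}n_i$. We call the blocks {\it admissible} if each $N_r/N$ is bounded away from zero and, with probability tending to one, every fitted group lies inside one block. Put
$$
\mu_r^0=\frac1{N_r}\sum_{i\in\Bc_r}n_ip_i^0,\qquad \muh_r=\frac1{N_r}\sum_{i\in\Bc_r}n_i\ph_i,
$$
and $\psi^0=(\phi^0,\mu^0_1,\ldots,\mu^0_K)$, $\psih=(\phih,\muh_1,\ldots,\muh_K)$. The single block $K=1$ is always admissible. Theorem \ref{thm:sep} shows that separated true groups are admissible, and then $\psi^0$ is the full parameter $(\phi^0,\pi^0)$ of (\ref{GHM}).

Let $\ell=\log f$, $S=\partial_p\ell$ and $U=\partial_\phi\ell$, and let $P_{p,\phi}$ denote expectation under $(p,\phi)$. As functions of $(p,\phi)$, define
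$$
I=P_{p,\phi}(SS^\top),\quad B=P_{p,\phi}(US^\top)I^{-1},\quad e=U-BS,\quad J=P_{p,\phi}(ee^\top),\quad \chi=p+I^{-1}S.
$$
A subscript $i$ on these symbols means evaluation at $(p_i^0,\phi^0)$. With $\bar J=N^{-1}\sum_in_iJ_i$ and $\bar B_r=N_r^{-1}\sum_{i\in\Bc_r}n_iB_i$, let $Z=(Z_0,Z_1,\ldots,Z_K)$ be given by
$$
Z_0=\frac{\bar J^{-1}}{\sqrt N}\sum_{i,j}e_i(z_{ij}),\qquad
Z_r=\frac{\sqrt N}{N_r}\sum_{i\in\Bc_r}\sum_jI_i^{-1}S_i(z_{ij})-\bar B_r^\top Z_0.
$$
Its covariance matrix $\Sigma$ has blocks $\Sigma_{00}=\bar J^{-1}$, $\Sigma_{0r}=-\bar J^{-1}\bar B_r$ and
$$
\Sigma_{rr'}=\one(r=r')\frac{N}{N_r^2}\sum_{i\in\Bc_r}n_iI_i^{-1}+\bar B_r^\top\bar J^{-1}\bar B_{r'}.
$$
When the blocks are unions of true groups, block inversion of the Fisher information shows that $\Sigma/N$ is the Cram\'er--Rao bound for $\psi^0$ in the model whose groups are known. We obtain $\widehat\Sigma$ from $\Sigma$ by substituting $(\ph_i,\phih)$ for $(p_i^0,\phi^0)$ and the pooled empirical distribution for the covariate distribution.

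\section{Asymptotic Properties}\label{sec:asymp}
All results assume conditions (C1)--(C3) of the Appendix: identifiability, non-singular information and smoothness of the latent distributions. These conditions do not involve the grouping. Our main result is the following.

\begin{thm}\label{thm:main}
For any penalty,
\begin{equation}\label{st1}
\frac1N\sum_{i=1}^mn_i\|\ph_i-p_i^0\|^2+\|\phih-\phi^0\|^2=O_p\Big(\frac\Lambda N\Big).
\end{equation}
If $\rho=\Lambda\omega/\sqrt{n_1N}\to0$, then for $K=1$, and more generally for any admissible blocks,
\begin{gather}
\sqrt N(\psih-\psi^0)=Z+O_p(\rho^{1/2}),\label{st2}\\
\sqrt N\,\widehat\Sigma^{-1/2}(\psih-\psi^0)\to N(0,{\rm Id})\quad\text{in distribution}.\label{st3}
\end{gather}
\end{thm}

Consider (P1) with any $G\ge G^0$, and let $\bar n=N/m$. The condition $\rho\to0$ then reads $m\omega^2=o(n_1\bar n)$, and it places no upper bound on $n_m$. For $n_i=n$, it holds if
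$$
m\log 2n=o(n^2),\qquad\text{or if $G^0$ is bounded and }\ m=o(n^2).
$$
The first condition also suffices for (P3) with bounded $\xi\max_i\sum_{i'}s_{ii'}$. The second also suffices for (P2) with $G_{\max}\ge G^0$. Thus confidence sets that ignore the estimation of the groups and the selection of $G$ are asymptotically valid, whether or not either step succeeds.

The theorem does not need a true group structure. For arbitrary $p_i^0$, rounding to a grid gives $\Lambda=m+O(NG^{-2/d})$ under (P1), where $d=L-1$. For $n_i=n$, (\ref{st3}) then holds if $\sqrt{m\log 2n}\,(n^{-1}+G^{-2/d})\to0$. The general expansion of \cite{BLM2022} requires the same condition with $\sqrt{mn}$ in place of $\sqrt{m\log 2n}$.

We next show that the order $n^2$ cannot be improved.

\begin{thm}\label{thm:sharp}
Let $L=2$ and $p^*\in(2\ep,1-2\ep)$, put $I_*=I(p^*,\phi^0)$, and suppose that $S(z;p^*,\phi^0)$ has a Lebesgue density under $P_{p^*,\phi^0}$. Let $n_i=n\to\infty$ and
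$$
p_i^0=p^*-\frac a{\sqrt{nI_*}}\quad(i\le 2m/3),\qquad p_i^0=p^*+\frac a{\sqrt{nI_*}}\quad(i>2m/3),
$$
where $a$ is a sufficiently large constant. Use (P1) with the correct value $G=2$, and take $K=1$. If $\liminf m/n^2>0$, then
$$
\sqrt N(\psih-\psi^0)=Z+\frac{\sqrt m}{n}\{\widehat c\,\beta+o_p(1)\},
$$
where $\beta\ne0$ is a fixed vector and the scalar $\widehat c$ lies in a fixed compact subset of $(-\infty,0)$ with probability tending to one. In particular, (\ref{st3}) fails. The $\phi$-component of $\beta$ is non-zero if and only if $\partial_p^2B(p^*,\phi^0)\ne0$.
\end{thm}

For this configuration, Theorems \ref{thm:main} and \ref{thm:sharp} show that (\ref{st3}) holds if and only if $m=o(n^2)$. For the mixture of $N(\phi,1)$ and $N(0,1)$, we check in the Appendix that $\phih$ itself is biased for all but finitely many $p^*$.

The next result concerns the setting of \cite{Sugasawa}.

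\begin{thm}\label{thm:sep}
Suppose that $G^0$ and the $G^0$ distinct true proportion vectors are fixed, that each true group contains a fraction of the observations bounded away from zero, and that $n_1/\log 2m\to\infty$.
\begin{itemize}
\item[(i)] If the penalty is monotone and $\Lambda=o(N)$, then $\max_i\|\ph_i-p_i^0\|=o_p(1)$ and the true groups are admissible blocks.
\item[(ii)] Under (P1) with $G=G^0$, (\ref{st3}) holds for these blocks with no further growth condition, and $\max_i\|\ph_i-p_i^0\|^2=O_p(1/N)$.
\item[(iii)] If $n_i=n$ and $m/\log N\to\infty$, then (P2) with $G_{\max}>G^0$ gives $\P(|\widehat\gamma|>G^0)\to1$.
\end{itemize}
\end{thm}

Part (ii) gives Theorem 1 of \cite{Sugasawa} with a logarithmic growth condition in place of the polynomial ones, and with a maximal error $O_p(1/N)$ in place of an average error $O_p(1/m)$. Parts (i) and (ii) follow standard lines, and (i) is the analogue of a result of \cite{Liu2020}. Combined with Theorem \ref{thm:main}, part (i) shows that the full parameter is estimated efficiently with an over-specified $G$ when $\rho\to0$: one only averages the fitted groups whose proportions are close. Part (iii) shows that the selection consistency stated in Theorem 2 of \cite{Sugasawa} does not hold in this range. Theorem \ref{thm:main} justifies inference after selection without it.

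Finally, the bias in Theorem \ref{thm:sharp} can be removed by the sample splitting of \cite{Schick1986}. Split each cluster into halves of sizes $\lfloor n_i/2\rfloor$ and $\lceil n_i/2\rceil$, and maximize (\ref{PML}) separately on the first halves and on the second halves. Let $\pt_{ij}$ be the estimate of $p_i^0$ from the half that does not contain $z_{ij}$. Let $\widehat e$ and $\widehat\chi$ be $e$ and $\chi$ with $I$ and $B$ computed from the pooled empirical covariate distribution. Define $\widetilde\phi$ as the root of $\sum_{i,j}\widehat e(z_{ij};\pt_{ij},\phi)=0$ nearest to $\phih$, and put $\widetilde\mu=N^{-1}\sum_{i,j}\widehat\chi(z_{ij};\pt_{ij},\widetilde\phi)$.

\begin{thm}\label{thm:cf}
Let $K=1$, $n_1\ge2$ and $\Lambda=o(N)$. Then $\widetilde\psi=(\widetilde\phi,\widetilde\mu)$ exists with probability tending to one, $\sqrt N(\widetilde\psi-\psi^0)=Z+O_p(\sqrt{\Lambda/N})$, and (\ref{st3}) holds for $\widetilde\psi$.
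\end{thm}

Under (P1) with $G\ge G^0$, the condition $\Lambda=o(N)$ says only that $\bar n\to\infty$.

\section{Discussion}\label{sec:disc}
Inference on the latent distributions of a GHM model is far less sensitive to the grouping than the grouping itself is to the data. Misclassified clusters and split groups are harmless up to $m$ of order almost $n^2$. At that order a bias of size $n^{-3/2}$ becomes visible, and cross-fitting removes it.

The results have limits. Condition (C3) asks for one more derivative and more moments than \cite{Sugasawa} does, and we keep the proportions away from zero. The number $L$ is known, and all clusters have the same covariate distribution. The theorems concern global maximizers, which the EM algorithm need not reach, and we have not examined finite-sample accuracy numerically. We also do not know whether the factor $\log n$ is needed for unbounded $G^0$ or for non-monotone penalties.

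\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelem}{A\arabic{lem}}

\vspace{0.5cm}
\begin{center}
{\bf\Large Appendix}
\end{center}

\section{Proof of Theorem \ref{thm:main}}
We assume the following.
\begin{itemize}
\item[(C1)] $\Omega$ is a compact convex subset of a Euclidean space, with $\phi^0$ in its interior. For $p,p'\in\Pi$ and $\phi\in\Omega$, $P_{p,\phi}=P_{p',\phi^0}$ implies $(p,\phi)=(p',\phi^0)$. Thus the component labels are fixed by the choice of $\Omega$.
\item[(C2)] For every $p\in\Pi$, the Fisher information of one observation for $(p,\phi)$ is positive definite at $(p,\phi^0)$.
\item[(C3)] The support of $h_k$ does not depend on $\phi$. On it, $\log h_k$ is three times continuously differentiable in $\phi\in\Omega$, and its derivatives of orders one to three are bounded by a function $M(z)\ge1$. For all $k$ and all $b>0$, $\E\{\sup_{\phi}\int M(y,x)^bh_k(y|x;\phi)\,{\rm d}y\}<\infty$, where ${\rm d}y$ is the dominating measure.
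\end{itemize}
With bounded covariates, (C3) holds with $M$ polynomial in $|y|$ for Poisson regressions, zero-inflation components, and normal regressions with variances bounded away from zero.

Throughout, $c$ and $C$ are positive constants that depend only on the fixed ingredients of the model. We write $P_p=P_{p,\phi^0}$, $P_i=P_{p_i^0}$ and $\Gamma=(e,\chi)$. These operators integrate over a new observation only, with any random parameter held fixed.

Since $h_k/f\le1/\ep$, the score $S=((h_k-h_L)/f)_{k<L}$ and its $p$-derivatives are bounded. Every derivative of $\ell$ with at most three differentiations in $\phi$ is bounded by a multiple of $M^3$. By (C3) and Scheff\'e's lemma, $\phi\mapsto M^bh_k(\cdot|x;\phi)$ is continuous in $L^1$, which justifies differentiation under the integral. Hence the Fisher information is twice continuously differentiable in $\phi$ and smooth in $p$. By (C2) it is uniformly positive definite on $\Pi\times\Omega^0$, for a closed ball $\Omega^0$ around $\phi^0$.

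We now replace $M$ by a large multiple of $M^3$. It then bounds $U$, $S$, $\Gamma$ and their derivatives of order up to two in $\phi$ and four in $p$, where $\Gamma$ is considered on $\Pi\times\Omega^0$ only.

We use two properties of the model. First, a Taylor expansion near $(p',\phi^0)$, together with (C1) and compactness elsewhere, gives
\begin{equation}\label{KL}
c\delta^2\le P_{p'}\{\ell(\cdot;p',\phi^0)-\ell(\cdot;p,\phi)\}\le C\delta^2,\qquad \delta^2=\|p-p'\|^2+\|\phi-\phi^0\|^2.
\end{equation}
Second, linearity gives $f(\cdot;p',\phi^0)=f(\cdot;p,\phi^0)\{1+S(\cdot;p,\phi^0)^\top(p'-p)\}$. Therefore
\begin{equation}\label{lin}
P_{p'}e(\cdot;p,\phi^0)=0,\qquad P_{p'}\chi(\cdot;p,\phi^0)=p'\qquad\text{for all }p,p'\in\Pi.
\end{equation}
The right-hand sides do not depend on $p$. Hence any $p$-derivative $w$ of positive order of a coordinate of $\Gamma(\cdot;p,\phi^0)$ has $P_{p'}w=0$ for all $p'$. Differentiating in $p'$, we get
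\begin{equation}\label{orth}
P_{p'}w=0,\qquad P_{p'}\{wS(\cdot;p',\phi^0)\}=0\qquad\text{for all }p'\in\Pi.
\end{equation}

Let $\Fc_0$ consist of the coordinates of $U$, $S$ and $\partial_\phi S$ on $\Pi\times\Omega$, those of $\Gamma$ on $\Pi\times\{\phi^0\}$, and their $p$-derivatives up to order three. Put $\Fc=\Fc_0\cup M\Fc_0\cup\{M,M^2,M^3\}$ and
$$
\Gp_iv=n_i^{-1/2}\sum_j\{v(z_{ij})-P_iv\},\qquad R_i=1+\sup_{v\in\Fc}|\Gp_iv|.
$$
In particular, $n_i^{-1}\sum_jM(z_{ij})^3\le C+R_i/\sqrt{n_i}$.

\begin{lem}\label{lem:R}
The moments of $R_i$ of each order are bounded uniformly in $n_i$ and $p_i^0$. There is a constant $C_0$ such that $\E(R_i-C_0\sqrt{\log2n_1})_+^2\le C/n_1$.
\end{lem}

\begin{proof}
Let $R_i^\circ=\sup_{v\in\Fc}|n_i^{-1/2}\sum_j\epsilon_jv(z_{ij})|$ with independent random signs $\epsilon_j$. By symmetrization, $\E H(R_i)\le\E H(1+2R_i^\circ)$ for every convex non-decreasing $H$ \citep[Lemma 2.3.1]{VW1996}. The class $\Fc$ is a finite union of families indexed by bounded Euclidean sets, with envelope and Lipschitz constant $CM^3$. By sub-Gaussian chaining \citep[Corollary 2.2.5]{VW1996},
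$$
\P(R_i^\circ>u\sigma_i\mid\text{data})\le2\exp(-cu^2),\qquad\sigma_i^2=n_i^{-1}\sum_jM(z_{ij})^6.
$$
The moments of $\sigma_i$ are bounded, which gives the first claim. Markov's inequality with fourth moments gives $\P(\sigma_i^2>P_iM^6+1)\le Cn_i^{-2}$. By the Cauchy--Schwarz inequality, this event contributes at most $C/n_i$ to $\E(1+2R_i^\circ-C_0\sqrt{\log2n_1})_+^2$. Its complement contributes at most $C/n_1$ when $C_0$ is large.
\end{proof}

We next introduce a perturbed problem. For each $i$, let $w_i$ be either zero or the $p$-gradient of one coordinate of $\Gamma$ at $(p_i^0,\phi^0)$, the choice being non-random. For $|t|\le1$, define
\begin{align*}
q_i(p,\phi,t)&=\sum_j\{\ell(z_{ij};p,\phi)-\ell(z_{ij};p_i^0,\phi^0)+t(p-p_i^0)^\top w_i(z_{ij})\},\\
V(t)&=\max_{\gamma,\pi}\Big\{\sum_iq_i(\pi_{g_i},\phi^0,t)-\pen(\gamma)\Big\},\\
W(\gamma,\pi)&=\sum_{i,j}(\pi_{g_i}-p_i^0)^\top w_i(z_{ij}).
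\end{align*}
For a point $(\gamma,\pi,\phi)$, put
$$
\delta_i^2=\|\pi_{g_i}-p_i^0\|^2+\|\phi-\phi^0\|^2,\qquad D=\sum_in_i\delta_i^2,\qquad T=\sum_i\sqrt{n_i}R_i\delta_i^2.
$$
Their values at the estimator are denoted by $\delh_i$, $\widehat D$ and $\widehat T$.

\begin{lem}\label{lem:D}
At the estimator, and at any maximizer defining $V(t)$ (with $\phi=\phi^0$),
$$
D\le C\Big(\Lambda+\sum_iR_i^2\Big),\qquad \E D^2\le C\Lambda^2,\qquad \E T\le C\Lambda\omega/\sqrt{n_1}.
$$
\end{lem}

\begin{proof}
Let $\delta$ be the distance from $(p,\phi)$ to $(p_i^0,\phi^0)$. By the mean value theorem, $q_i(p,\phi,t)$ differs from its expectation by at most $C\sqrt{n_i}R_i\delta$. With (\ref{KL}) and $P_iw_i=0$, this yields
\begin{equation}\label{two}
-C(n_i\delta^2+R_i^2)\le q_i(p,\phi,t)\le-cn_i\delta^2+CR_i^2.
\end{equation}
Comparing the maximizer with the point that attains the minimum in $\Lambda$, at $\phi=\phi^0$, gives the first bound. The second follows from Lemma \ref{lem:R} and $m\le\Lambda$.

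Put $b=C_0\sqrt{\log2n_1}$. Since the $\delta_i$ are bounded,
$$
T\le bD/\sqrt{n_1}+CD^{1/2}\Big\{\sum_i(R_i-b)_+^2\Big\}^{1/2},
$$
so $\E T\le C\Lambda b/\sqrt{n_1}$ by Lemma \ref{lem:R}.

Suppose now that the penalty is monotone. Let $\mathcal G$ be a true group with $N_{\mathcal G}$ observations. It contains a cluster $i'$ with $\delta_{i'}^2\le D/N_{\mathcal G}$. Moving $i\in\mathcal G$ into the fitted group of $i'$ does not increase the penalty, so it cannot increase $q_i$. By (\ref{two}), $n_i\delta_i^2\le C(n_iD/N_{\mathcal G}+R_i^2)$. Thus
$$
T\le\frac C{\sqrt{n_1}}\Big(D\sum_{\mathcal G}\sum_{i\in\mathcal G}\frac{n_i}{N_{\mathcal G}}R_i+\sum_iR_i^3\Big).
$$
The double sum has $L^2$ norm at most $CG^0$, so $\E T\le C\Lambda G^0/\sqrt{n_1}$.
\end{proof}

Lemma \ref{lem:D} proves (\ref{st1}). The following inequality is the key to (\ref{st2}). It assumes neither continuity nor stability of the maximizer as a function of the data.

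\begin{lem}\label{lem:swap}
Let $z_1,\ldots,z_n$ be independent with law $P$. Suppose that
$$
V=\max_\theta\Big\{\sum_ju_\theta(z_j)+b(\theta)\Big\}
$$
is attained at a measurable $\widehat\theta$, where $b$ is a non-random function, and put $u=u_{\widehat\theta}$. Let $s$ and $w$ be $\mathbb R^d$-valued functions with $Ps=Pw=0$, and let $v=(s,w)$ and $M\ge\max(1,\|v\|)$. Assume that $V$, $M$ and $\sup_\theta|u_\theta|$ have all moments. With $\lambda_j=n^{-1}\|\sum_{k\ne j}v(z_k)\|$,
\begin{multline*}
\frac{n-1}n\,\E\Big\{P(us)^\top\sum_jw(z_j)-P(uw)^\top\sum_js(z_j)\Big\}\\
\le\E\sum_j\lambda_jM(z_j)\{u(z_j)PM-P(Mu)\}.
\end{multline*}
\end{lem}

\begin{proof}
Let $z'$ be a further independent draw from $P$, and let $V_j$ be the maximum after $z_j$ is replaced by $z'$. Define
$$
A_j(z)=\frac1n\sum_{k\ne j}\{s(z)^\top w(z_k)-w(z)^\top s(z_k)\},\qquad r_j=A_j(z')+\lambda_jM(z_j)M(z').
$$
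Since $|A_j(z')|\le\lambda_jM(z')$, we have $r_j\ge0$.

We claim that $\sum_j\E\{r_j(V_j-V)\}=0$. Exchanging $z_j$ and $z'$ preserves the joint law, exchanges $V$ and $V_j$, and leaves $\lambda_j$ and the function $A_j$ unchanged. Hence
$$
\E\{\lambda_jM(z_j)M(z')(V_j-V)\}=0,\qquad \E\{A_j(z')V_j\}=\E\{A_j(z_j)V\}.
$$
By antisymmetry, $\sum_jA_j(z_j)=0$. Also $\E\{A_j(z')V\}=0$, because $PA_j=0$. This proves the claim.

Evaluating the modified problem at $\widehat\theta$ gives $V_j-V\ge u(z')-u(z_j)$. As $r_j\ge0$, it follows that
$$
\sum_j\E[r_j\{u(z')-u(z_j)\}]\le0.
$$
Integrating over $z'$ gives the stated inequality.
\end{proof}

\begin{lem}\label{lem:W}
Let $(\gamma,\pi)$ be any random point with
$V(0)-\{\sum_iq_i(\pi_{g_i},\phi^0,0)-\pen(\gamma)\}=O_p(\Lambda^{1/2})$. Then
$$
W(\gamma,\pi)=O_p\big(m^{1/4}\Lambda^{1/2}+\Lambda\omega/\sqrt{n_1}\big).
$$
\end{lem}

\begin{proof}
Fix $t\in[0,1]$ and a measurable maximizer defining $V(t)$. Let $p_i$ be the vector it assigns to cluster $i$, and let $\delta_i$, $D$, $T$ and $W_t$ be evaluated at it. Put
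$$
u_i=\ell(\cdot;p_i,\phi^0)-\ell(\cdot;p_i^0,\phi^0)+t(p_i-p_i^0)^\top w_i,\qquad\text{so that}\quad |u_i|\le CM\delta_i.
$$
Conditionally on the other clusters, apply Lemma \ref{lem:swap} to cluster $i$, with $\theta=(\gamma,\pi)$, $s=I_i^{-1}S_i$ and $w=w_i$. The function $b$ collects the penalty and the contributions of the other clusters.

Consider the left-hand side of the inequality. Uniformly in $z$, we have $u_i=(p_i-p_i^0)^\top(S_i+tw_i)+O(\delta_i^2)$. By (\ref{orth}),
$$
P_i(u_is)=p_i-p_i^0+O(\delta_i^2),\qquad P_i(u_iw_i)=O(t\delta_i+\delta_i^2).
$$
Moreover $\|\sum_jv(z_{ij})\|\le C\sqrt{n_i}R_i$. So the quantity under the expectation, including the factor $(n_i-1)/n_i$, equals
$$
(p_i-p_i^0)^\top\sum_jw_i(z_{ij})+O\{\sqrt{n_i}R_i(\delta_i/n_i+t\delta_i+\delta_i^2)\}.
$$

The right-hand side is the expectation of $\sum_j\lambda_j\bar u(z_{ij})$, where $\bar u=M\{u_iP_iM-P_i(Mu_i)\}$. We have $P_i\bar u=0$, $|\bar u|\le CM^2\delta_i$ and $|\Gp_i\bar u|\le CR_i\delta_i$. With $\lambda=n_i^{-1}\|\sum_jv(z_{ij})\|\le CR_i/\sqrt{n_i}$, we also have $|\lambda_j-\lambda|\le M(z_{ij})/n_i$. Therefore
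$$
\sum_j\lambda_j\bar u(z_{ij})\le\lambda\sqrt{n_i}\,|\Gp_i\bar u|+\frac{C\delta_i}{n_i}\sum_jM(z_{ij})^3\le CR_i^2\delta_i.
$$
Summing over $i$ and using the Cauchy--Schwarz inequality and Lemma \ref{lem:D}, we obtain
\begin{equation}\label{mean}
\E W_t\le C\,\E\Big(\sum_iR_i^2\delta_i+t\sum_i\sqrt{n_i}R_i\delta_i+T\Big)\le C\Big(t\sqrt{m\Lambda}+\frac{\Lambda\omega}{\sqrt{n_1}}\Big).
\end{equation}

Replacing $z_{ij}$ by an independent copy $z'$ lowers $V(t)$ by at most $u_i(z_{ij})-u_i(z')\le C\delta_i\{M(z_{ij})+M(z')\}$. The Efron--Stein inequality bounds the variance of a function of independent variables by the sum of the expected squared positive parts of such decreases \citep[Theorem 3.1]{BLM2013}. Since $\omega\le\sqrt{n_1}$, it gives
\begin{equation}\label{var}
{\rm Var}\,V(t)\le C\,\E\sum_{i,j}\delta_i^2M(z_{ij})^2\le C\,\E(D+T)\le C\Lambda.
\end{equation}

By definition, $V(t)-V(0)\le tW_t$. For the point in the statement, (\ref{var}) at $t$ and at $0$ therefore gives
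\begin{align*}
tW(\gamma,\pi)&\le V(t)-V(0)+O_p(\Lambda^{1/2})\\
&=\E\{V(t)-V(0)\}+O_p(\Lambda^{1/2})\le t\,\E W_t+O_p(\Lambda^{1/2}).
\end{align*}
Taking $t=m^{-1/4}$ and using (\ref{mean}) proves the upper bound. The lower bound follows from the same argument with $-w_i$ in place of $w_i$.
\end{proof}

It remains to expand the likelihood equations. Let $N_\partial$ be the number of observations in clusters whose $\ph_i$ lies on the boundary of $\Pi$, and put
$$
\Delta_i=(\Delta_i^e,\Delta_i^\chi)=\sum_j\{\Gamma(z_{ij};\ph_i,\phi^0)-\Gamma(z_{ij};p_i^0,\phi^0)\}.
$$

\begin{lem}\label{lem:exp}
Suppose that $\Lambda=o(N)$ and the blocks are admissible. With probability tending to one, $N_\partial\le C\widehat T$ and
\begin{gather}
\{N\bar J+O_p(\sqrt{N\Lambda})\}(\phih-\phi^0)=\sum_{i,j}e_i(z_{ij})+\sum_i\Delta_i^e+O(N_\partial),\label{eq1}\\
\begin{split}
N_r(\muh_r-\mu_r^0)&+\{N_r\bar B_r^\top+O_p(\sqrt{N\Lambda})\}(\phih-\phi^0)\\
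&=\sum_{i\in\Bc_r}\Big\{\sum_jI_i^{-1}S_i(z_{ij})+\Delta_i^\chi\Big\}+O(N_\partial).
\end{split}\label{eq2}
\end{gather}
Moreover, $\phih-\phi^0=O_p(N^{-1/2}+\sqrt{m\Lambda}/N)$.
\end{lem}

\begin{proof}
By (\ref{st1}), we may assume that $\phih$ lies in an arbitrarily small fixed ball around $\phi^0$. Consider a fitted group $g$, with $\widehat N_g$ observations, such that $\pih_g$ is on the boundary of $\Pi$. The average $\bar p=\widehat N_g^{-1}\sum_{i:\gh_i=g}n_ip_i^0$ has all proportions at least $2\ep$, and $\sum_{i:\gh_i=g}n_iP_i=\widehat N_gP_{\bar p}$ by linearity. Optimality of $\pih_g$ and (\ref{KL}) give
$$
0\le\sum_{i:\gh_i=g}\sum_j\{\ell(z_{ij};\pih_g,\phih)-\ell(z_{ij};\bar p,\phih)\}\le-c\widehat N_g+C\sum_{i:\gh_i=g}\sqrt{n_i}R_i.
$$
The clusters in such a group have $\delh_i\ge c$. Summing over these groups gives $N_\partial\le C\widehat T$.

At the estimator, $U$ sums to zero over all observations, and $S$ sums to zero over each fitted group with interior $\pih_g$. The matrices $B$ and $I$ are constant within a fitted group, $S$ is bounded, and each block is a union of fitted groups. Hence
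$$
\sum_{i,j}e(z_{ij};\ph_i,\phih)=O(N_\partial),\qquad\sum_{i\in\Bc_r}\sum_j\chi(z_{ij};\ph_i,\phih)=N_r\muh_r+O(N_\partial).
$$
Now
$$
\Gamma(z;\ph_i,\phih)=\Gamma(z;\ph_i,\phi^0)+\{\partial_\phi\Gamma(z;p_i^0,\phi^0)+O(M(z)\delh_i)\}(\phih-\phi^0).
$$
The information identities give $P_i\partial_\phi e=-J_i$ and $P_i\partial_\phi\chi=-B_i^\top$ at $(p_i^0,\phi^0)$. The sums of these derivatives differ from their means by $O_p(\sqrt N)$, and $\sum_{i,j}M(z_{ij})\delh_i=O_p(\sqrt{N\Lambda})$. This proves (\ref{eq1}) and (\ref{eq2}).

By (\ref{lin}),
\begin{equation}\label{cent}
\Delta_i=\sqrt{n_i}\,\Gp_i\{\Gamma(\cdot;\ph_i,\phi^0)-\Gamma(\cdot;p_i^0,\phi^0)\}.
\end{equation}
So $\sum_i\|\Delta_i\|+\widehat T\le C\sum_i\sqrt{n_i}R_i\delh_i=O_p(\sqrt{m\Lambda})$, and the last claim follows from (\ref{eq1}).
\end{proof}

We can now complete the proof of Theorem \ref{thm:main}. Since $1\le m\le\Lambda$ and $mn_1\le N$,
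\begin{equation}\label{rates}
\max\Big(\frac\Lambda N,\frac{m\sqrt\Lambda}N\Big)\le\frac{\Lambda\sqrt m}N\le C\rho\to0.
\end{equation}
Thus Lemma \ref{lem:exp} applies. The maximum of (\ref{PML}) is at least its maximum with $\phi=\phi^0$, and $\partial_\phi Q$ vanishes at the estimator with probability tending to one. Therefore
\begin{align*}
V(0)-\Big\{\sum_iq_i(\ph_i,\phi^0,0)-\pen(\widehat\gamma)\Big\}
&\le Q(\widehat\gamma,\pih,\phih)-Q(\widehat\gamma,\pih,\phi^0)\\
&=O_p(N)\|\phih-\phi^0\|^2=O_p(1+m\Lambda/N),
\end{align*}
which is $O_p(\Lambda^{1/2})$ by (\ref{rates}). Lemma \ref{lem:W} and (\ref{rates}) then give $W(\widehat\gamma,\pih)=O_p(\sqrt{N\rho})$.

Take a coordinate of $\sum_{i\in\Bc_r}\Delta_i$. Let $w_i$ be the gradient of the corresponding coordinate of $\Gamma$ for $i\in\Bc_r$, and zero otherwise. A second-order expansion of (\ref{cent}) shows that this coordinate equals $W(\widehat\gamma,\pih)+O(\widehat T)$. By Lemma \ref{lem:D}, $\widehat T=O_p(\rho\sqrt N)$. Hence the terms in $\Delta_i$ and $N_\partial$ in (\ref{eq1}) and (\ref{eq2}) are $O_p(\sqrt{N\rho})$. Solving (\ref{eq1}) and then (\ref{eq2}) gives (\ref{st2}).

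The eigenvalues of $\Sigma$ are bounded away from zero and infinity, and the summands of $\sqrt NZ$ are independent and centered with bounded third moments. So $\Sigma^{-1/2}Z\to N(0,{\rm Id})$ by Lyapunov's theorem. By (C3), the conditional Fisher information given $x$ and its first derivatives are Lipschitz in $(p,\phi)$, with an envelope that has all moments. The argument of Lemma \ref{lem:R} then shows that
\begin{equation}\label{emp}
\text{the empirical versions of $I$, $B$, $J$ and their first derivatives have error }O_p(N^{-1/2})
\end{equation}
uniformly on $\Pi\times\Omega^0$. With (\ref{st1}), this gives $\widehat\Sigma-\Sigma=o_p(1)$ whenever $\Lambda=o(N)$, and (\ref{st3}) follows.\qed

\section{Proof of Theorem \ref{thm:sharp}}
Write $p(u)=p^*+u/\sqrt{nI_*}$, so that $p_i^0=p(a_i)$ with $a_i=\pm a$. Put $S_u=S(\cdot;p(u),\phi^0)$, $P_*=P_{p^*}$ and $\pih_g=p(\uh_g)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Statements about the estimator hold with probability tending to one. The constants $c$, $C$ and $C_1$ do not depend on $a$, while $O$ and $O_p$ terms may. All $O_p$ factors are uniform in $i$. Here $\Lambda=m$ and $m^{-1/2}=O(1/n)$, so Lemma \ref{lem:exp} gives $\phih-\phi^0=O_p(1/n)$.

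\medskip\noindent
{\it Step 1: the fitted proportions.}
By Chebyshev's inequality $\sum_iR_i^3\le Cm$, so Lemma \ref{lem:D} gives $\sum_i(\uh_{\gh_i}-a_i)^2\le Cm$. Each of $\pm a$ is thus within a constant $C_1$ of a fitted value. For $a>2C_1$, we may label the groups so that $|\uh_1+a|\le C_1$ and $|\uh_2-a|\le C_1$. In particular, $N_\partial=0$.

Put $\bar u=(\uh_1+\uh_2)/2$ and $X_i=a_i+I_*^{-1/2}\Gp_iS_0$. Since $P_iS_u=I(p(u),\phi^0)\{p_i^0-p(u)\}$, uniformly in $|u|\le2a$,
\begin{equation}\label{loc}
(nI_*)^{-1/2}\sum_jS(z_{ij};p(u),\phih)=X_i-u+O_p(n^{-1/2})R_i.
\end{equation}
Each cluster is assigned to a fitted group under which its likelihood is largest. Integrating (\ref{loc}) over $[\uh_1,\uh_2]$ shows that the assignment follows the sign of $X_i-\bar u+O_p(n^{-1/2})R_i$. Hence a misassigned cluster has $R_i\ge ca$, and
$$
\sum_i(a+R_i)\one(R_i\ge ca)\le Ca^{-2}\sum_iR_i^3\le Cma^{-2}.
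$$
For large $a$, each fitted group therefore has at least $m/4$ clusters.

The likelihood equation and (\ref{loc}) give $\sum_{i:\gh_i=g}(X_i-\uh_g)=o_p(m)$. The sum of $X_i-a_i$ over each true group is also $o_p(m)$. It follows that $|\uh_1+a|+|\uh_2-a|\le Ca^{-2}$. We fix $a\ge2$ so large that $|\bar u|\le1/(8a)$.

\medskip\noindent
{\it Step 2: the assignment rule.}
Let $\zeta$ be the average of $S(\cdot;p(u),\phih)$ over $u\in[\uh_1,\uh_2]$. Then $\gh_i=2$ if $\sum_j\zeta(z_{ij})>0$, and $\gh_i=1$ if this sum is negative. By Taylor's theorem,
$$
|\zeta-S_{\bar u}|\le O_p(1/n)M,\qquad|\Gp_i(\zeta-S_{\bar u})|\le O_p(1/n)R_i.
$$
Since $\partial_pS=-S^2$, the derivative of $p\mapsto P_*S(\cdot;p,\phi^0)$ is at most $-c$. So there is $\tauh=\bar u+O_p(n^{-1/2})$ with $P_*(\zeta-S_{\tauh})=0$. It satisfies $|\tauh|\le1/(4a)$, and the two bounds above also hold for $\zeta-S_{\tauh}$. As ${\rm d}P_i/{\rm d}P_*=1+O(n^{-1/2})$, we get $P_i(\zeta-S_{\tauh})=O_p(n^{-3/2})$. With $Y_i(\tau)=\sum_jS_\tau(z_{ij})$, this yields
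$$
\sum_j\zeta(z_{ij})=Y_i(\tauh)+O_p(n^{-1/2})R_i.
$$
The function $Y_i$ is non-increasing. If $R_i\le n^{1/8}$, its derivative $-(nI_*)^{-1/2}\sum_jS_\tau(z_{ij})^2$ is at most $-c\sqrt n$. For all such $i$,
\begin{equation}\label{sand}
\one\{Y_i(\tauh+n^{-3/4})>0\}\le\one(\gh_i=2)\le\one\{Y_i(\tauh-n^{-3/4})>0\}.
\end{equation}

\medskip\noindent
{\it Step 3: an Edgeworth expansion.}
We use the following consequence of \citet[Chapter VI, Theorem 1]{Petrov1975}. Consider a family of laws with uniformly bounded supports and variances bounded away from zero. Suppose that their characteristic functions are uniformly bounded away from one in modulus outside each neighborhood of zero. Then the standardized sum of $n$ independent copies has distribution function $\Phi+n^{-1/2}H_n\varphi+O(n^{-3/2})$, uniformly. Here $H_n$ is the two-term Edgeworth polynomial, whose coefficients are polynomials in $n^{-1/2}$ and the standardized cumulants.

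We have $S_\tau=S_0/[1+\{p(\tau)-p^*\}S_0]$, and $S_0$ is bounded and has a density. So the law of $S_\tau$ under $P_i$ converges in total variation to that of $S_0$ under $P_*$, uniformly in $i$ and $|\tau|\le1$, and the expansion applies. The standardized mean and the cumulants are Lipschitz in $\tau$, whence
\begin{equation}\label{band}
|\P\{Y_i(\tau)>0\}-\P\{Y_i(\tau')>0\}|=O(|\tau-\tau'|+n^{-3/2}).
\end{equation}
Applied to the last $n-1$ observations, the expansion also gives
$$
\P\{Y_i(\tau)>0\mid z_{i1}\}=\Psi\{x+S_\tau(z_{i1})/\sigma\}+O(n^{-3/2}).
$$
Here $x=a_i-\tau+o(1)$ and $\sigma^2=nI_*\{1+o(1)\}$, while $\Psi-\Phi$ and its first three derivatives are $O(n^{-1/2})$.

Let $w$ be a coordinate of $\partial_p\Gamma$ or $\partial_p^2\Gamma$ at $(p^*,\phi^0)$, and put $\kappa(w)=P_*(wS_0^2)$. By (\ref{orth}) and linearity, $P_iw=0$ and
$$
P_i(wS_\tau)=\{p_i^0-p(\tau)\}P_{p(\tau)}(wS_\tau^2)=\frac{x\kappa(w)+o(1)}{\sqrt{nI_*}}.
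$$
By symmetry in $j$, $\E[\Gp_iw\,\one\{Y_i(\tau)>0\}]=\sqrt n\,\E[w(z_{i1})\one\{Y_i(\tau)>0\}]$. Expanding $\Psi$ to second order shows that this equals
$$
\sqrt n\Big\{\frac{\Psi'(x)}\sigma P_i(wS_\tau)+\frac{\Psi''(x)}{2\sigma^2}P_i(wS_\tau^2)\Big\}+O(n^{-1})
=\frac{\kappa(w)x\varphi(x)+o(1)}{2I_*\sqrt n}.
$$
The average of $x\varphi(x)$ over $i$ tends to $\nu'(\tau)$, uniformly in $|\tau|\le1$, where
$$
\nu(\tau)=\tfrac23\varphi(\tau+a)+\tfrac13\varphi(\tau-a).
$$

The events $\{Y_i(\tau)>0\}$ are nested in $\tau$. Let $\eta_i=1$ or $\eta_i=\Gp_iw$. After symmetrization and ordering the clusters by their thresholds, $\sum_i\eta_i\one\{Y_i(\tau)>0\}$ becomes a sequence of partial sums with independent signs. Doob's inequality thus shows that it is within $O_p(\sqrt m)=O_p(m/n)$ of its mean, uniformly in $\tau$.

By (\ref{sand}), (\ref{band}) and Lemma \ref{lem:R}, replacing $\one(\gh_i=2)$ by $\one\{Y_i(\tauh)>0\}$ changes $\sum_i\one(\gh_i=2)\Gp_iw$ by at most
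$$
\sum_iR_i\one(R_i>n^{1/8})+n^{1/8}O_p(mn^{-3/4})=o_p(m/\sqrt n).
$$
Consequently,
\begin{equation}\label{sel}
\sum_i\one(\gh_i=2)\Gp_iw=\frac m{\sqrt n}\Big\{\frac{\kappa(w)\nu'(\tauh)}{2I_*}+o_p(1)\Big\}.
\end{equation}

\medskip\noindent
{\it Step 4: the bias.}
Suppressing $\phi^0$ and using (\ref{lin}), we have
$$
\sum_i\Delta_i=\sum_{i,j}\{\Gamma(z_{ij};\pih_1)-\Gamma(z_{ij};p_i^0)\}+\sqrt n\int_{\pih_1}^{\pih_2}\sum_i\one(\gh_i=2)\,\Gp_i\partial_p\Gamma(\cdot;p)\,{\rm d}p.
$$
Lemma \ref{lem:R}, applied to the pooled sample of each true group, shows that the first sum is $O_p(\sqrt{N/n})=o_p(m/\sqrt n)$. In the integral, expand $\Gp_i\partial_p\Gamma$ to first order around $p^*$, with remainder $O(R_i/n)$, and apply (\ref{sel}) to both terms. This gives
$$
\sum_i\Delta_i=\frac m{\sqrt n}\{\widehat c\,(\kappa^e,\kappa^\chi)+o_p(1)\},\qquad
\widehat c=\frac{(\uh_2-\uh_1)\nu'(\tauh)}{2I_*^{3/2}},
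$$
where $(\kappa^e,\kappa^\chi)=P_*(S_0^2\,\partial_p\Gamma)$. From here on, all functions are evaluated at $(p^*,\phi^0)$. Equations (\ref{eq1}) and (\ref{eq2}) now give the stated expansion with
$$
\beta=(J^{-1}\kappa^e,\ \kappa^\chi-B^\top J^{-1}\kappa^e).
$$
The inequality $\nu'(\tau)<0$ is equivalent to $2\exp(-2a\tau)>(a-\tau)/(a+\tau)$. It holds for $|\tau|\le1/(4a)$ and $a\ge2$, because $2\exp(-1/2)>17/15$. Hence $\widehat c$ stays in a compact subset of $(-\infty,0)$.

From $\partial_pS=-S^2$ and $\partial_pI=-P_*S^3$, we get
$$
S^2=I+I^{-1}(P_*S^3)S-I\,\partial_p\chi.
$$
By (\ref{orth}), $\kappa^\chi=-I\,P_*\{(\partial_p\chi)^2\}$. This is negative, since $\partial_p\chi$ is a quadratic polynomial in $S$ and $S$ has a density. Thus $\beta\ne0$. It follows that $\liminf\P\{\beta^\top(\psih-\psi^0)<0\}>1/2$. As $\widehat\Sigma-\Sigma=o_p(1)$, this contradicts (\ref{st3}).

Finally, differentiating $fe=\partial_\phi f-B(h_1-h_2)$ twice in $p$ gives $\partial_p^2e+2S\,\partial_pe=-S\,\partial_p^2B$. Multiplying by $S$ and using (\ref{orth}) yields $\kappa^e=-\frac12I\,\partial_p^2B$, which proves the last claim.\qed

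\medskip
For the mixture of $N(\phi,1)$ and $N(0,1)$ with $\phi^0=\theta\ne0$,
$$
\frac{B(p,\theta)}p=\int\frac{(h_1-h_2)\,\partial_\phi h_1}f\,{\rm d}y\Big/\int\frac{(h_1-h_2)^2}f\,{\rm d}y.
$$
This ratio tends to $\theta\exp(\theta^2)/\{\exp(\theta^2)-1\}$ as $p\to0$, and to $\theta/\{\exp(\theta^2)-1\}$ as $p\to1$. The limits are finite and different, so $B$ is not affine in $p$. Since $B$ is analytic on $(0,1)$, $\partial_p^2B$ has finitely many zeros in $[2\ep,1-2\ep]$.

\section{Proof of Theorem \ref{thm:sep}}
(i) By (\ref{st1}), each true group contains a cluster $i'$ with $\delh_{i'}^2=O_p(\Lambda/N)$. Moving another cluster $i$ of that true group into the fitted group of $i'$ cannot increase the likelihood. By (\ref{KL}),
$$
0\le\frac1{n_i}\sum_j\{\ell(z_{ij};\ph_i,\phih)-\ell(z_{ij};\ph_{i'},\phih)\}\le-c\delh_i^2+C\delh_{i'}^2+\frac C{\sqrt{n_1}}\sup_{p,\phi}\|\Gp_iS\|.
$$
The supremum has bounded mean by Lemma \ref{lem:R}. Since $S$ is bounded, it has sub-Gaussian tails by the bounded differences inequality \citep[Theorem 6.2]{BLM2013}. Its maximum over $i$ is thus $O_p(\sqrt{\log2m})$, and $\max_i\delh_i=o_p(1)$. The true proportion vectors are fixed and distinct, so with probability tending to one no fitted group meets two true groups.

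(ii) Here $\Lambda=m=o(N)$ and there are at most $G^0$ fitted groups. By (i), the fitted partition is the true one with probability tending to one. On this event the estimator solves (\ref{PML}) for the data in which each true group is merged into one cluster, with the penalty that is zero on the partition into singletons and infinite elsewhere. That problem has $m=\Lambda=G^0$ and $n_1\ge cN$, so $\rho\to0$. Both claims follow from Theorem \ref{thm:main}.

(iii) Under (P2), $\Lambda=o(N)$, so (i) gives $|\widehat\gamma|\ge G^0$ with probability tending to one. Let $Q^0$ be the log-likelihood at the truth. By the proof of (ii) and the upper bound in (\ref{two}) for the merged clusters, the maximum of $Q$ over $G^0$ groups is $Q^0+O_p(1)$.

Now take a true group with proportions $p^0$, and fix a unit vector $u$. Keep $\phi=\phi^0$, add a group with proportions $p^0+u/\sqrt n$, and move into it those clusters of the true group whose log-likelihood thereby increases. The possible changes are independent and identically distributed across these clusters. By Taylor's theorem and the central limit theorem, they converge in law to $N(-\sigma^2/2,\sigma^2)$, where $\sigma^2=u^\top I(p^0,\phi^0)u>0$. So their positive parts sum to at least a fixed multiple of $m$, with probability tending to one. This exceeds the additional penalty $\frac12(L-1)\log N$ by an amount tending to infinity.\qed

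\section{Proof of Theorem \ref{thm:cf}}
Applying (\ref{st1}) to each half gives $\sum_{i,j}\|\pt_{ij}-p_i^0\|^2=O_p(\Lambda)$. Condition on one half. The terms $\Gamma(z_{ij};\pt_{ij},\phi^0)-\Gamma(z_{ij};p_i^0,\phi^0)$ in the other half are then independent, centered by (\ref{lin}), and have variances at most $C\|\pt_{ij}-p_i^0\|^2$. Their sum over both halves is therefore $O_p(\sqrt\Lambda)$.

Let $\widehat\Gamma=(\widehat e,\widehat\chi)$. By (\ref{emp}), $\widehat\Gamma-\Gamma$ is $S$ multiplied by a matrix that is uniformly $O_p(N^{-1/2})$ and constant on each half of a cluster. On such a half, the sum of $S(z_{ij};\pt_{ij},\phi^0)$ has norm at most $C(n_i\|\pt_{ij}-p_i^0\|+\sqrt{n_i}R_i')$, where $R_i'$ is the analogue of $R_i$. These bounds add up to $O_p(\sqrt{N\Lambda})$. Hence
$$
\sum_{i,j}\widehat\Gamma(z_{ij};\pt_{ij},\phi^0)=\sum_{i,j}\Gamma(z_{ij};p_i^0,\phi^0)+O_p(\sqrt\Lambda).
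$$
As in Lemma \ref{lem:exp}, and by (\ref{emp}), with probability tending to one and uniformly in $\phi\in\Omega^0$,
$$
\frac1N\sum_{i,j}\partial_\phi\widehat\Gamma(z_{ij};\pt_{ij},\phi)=-\binom{\bar J}{\bar B_1^\top}+O_p(\sqrt{\Lambda/N})+O(\|\phi-\phi^0\|).
$$
So $\phi\mapsto\phi+\bar J^{-1}N^{-1}\sum_{i,j}\widehat e(z_{ij};\pt_{ij},\phi)$ is, with probability tending to one, a contraction with constant $1/2$ of a small fixed ball around $\phi^0$ into itself. Its fixed point is the only root in that ball and lies within $O_p(N^{-1/2})$ of $\phi^0$. Since $\phih$ is consistent, this root is $\widetilde\phi$. The last two displays give the expansion of $\widetilde\psi$, and the limit law follows as in Theorem \ref{thm:main}.\qed

\end{document}
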